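# A Policy and Its Value in Stochastic Shortest Path: The $\varepsilon^{-3}$ Rate Is Tight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic shortest path (SSP) problems with a generative model and costs that may vanish. The learner competes with the policies that reach the goal within a factor $\theta$ of the fastest expected time. The first sample complexity bound for this problem had leading term $\theta DB^3\Gamma SA/\varepsilon^3$. Later work reduced the rate to $\varepsilon^{-2}$, which suggested that the cubic rate was an artifact. We show that it is optimal once the learner must return a deterministic stationary policy *together with its value*. If the samples must serve all cost functions, the whole leading term is optimal up to logarithms. The policy alone can be learned at rate $\varepsilon^{-2}$, so knowing what a good policy costs is polynomially harder than finding one. For a single cost function, randomized stationary policies restore the rate $\varepsilon^{-2}$. For all cost functions at once, they give no gain when the state space and the diameter are large.

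## 1. Introduction

In a discounted MDP with a generative model, the samples needed to find an $\varepsilon$-optimal policy also reveal its value to accuracy $O(\varepsilon)$ (Azar et al., 2013; Agarwal et al., 2020; Zurek and Chen, 2026). We show that this fails in SSP with zero costs.

For that setting, Tarbouriech et al. (2021) introduced a restricted optimality criterion with a slack parameter $\theta$. Their algorithm perturbs the costs and returns a deterministic stationary policy. Its sample complexity has leading term

$$\widetilde O\big(\theta DB^3\Gamma SA/\varepsilon^3\big),\tag{1}$$

where $D$ is the diameter, $B$ the range of the benchmark and $\Gamma$ the branching factor. They also observed that the same samples serve every cost function. Chen et al. (2023) then proved that $\widetilde\Theta(TB^2SA/\varepsilon^2)$ samples are necessary and sufficient to compete with policies of hitting time at most $T$. Their algorithm uses a finite-horizon reduction, and their criterion asks for a policy only. We follow them in stating (1) with the range of the restricted benchmark.

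We determine what happens when the learner must also report the value of the stationary policy it returns. Write $N:=\theta DB^2SA/\varepsilon^2$. Up to logarithms, our results are as follows.

| Output | One cost function | All cost functions |
|---|---|---|
| Deterministic policy | $N$ | at most $\Gamma N$ |
| Deterministic policy and its value | $N+\theta DB^3S/\varepsilon^3$ | $\theta DB^3\Gamma SA/\varepsilon^3$ |
| Randomized policy and its value | between $N$ and $\Gamma N$ | $\Gamma N\min\{S,B/\varepsilon\}$ |

The lower bound in the last entry assumes $D\ge\min\{S,B/\varepsilon\}$.

The learner is free to choose a policy that is easy to evaluate. The lower bounds show that there may be none: competing from all initial states at once can force every stationary policy to be much slower than each of its competitors.

## 2. Preliminaries

**Stochastic shortest path.** There are $S$ non-goal states, $A$ actions, an absorbing zero-cost goal $g$, a kernel $p$ and costs $c(s,a)\in[0,1]$. All policies are stationary, and they may be randomized unless stated otherwise. A policy is *proper* if it reaches $g$ almost surely from every state.

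We write $V^\pi_{p,c}$ for the expected total cost and $T^\pi_p$ for the expected time to reach $g$. Let $c^\pi$ be the mean one-step cost and $P^\pi$ the transition matrix on non-goal states. For proper $\pi$, the entry $G^\pi_p(s,x)$ of $(I-P^\pi)^{-1}$ is the expected number of visits to $x$ from $s$. Since $G^\pi(s,x)\le G^\pi(x,x)$,

$$\|T^\pi\|_\infty\le\operatorname{tr}G^\pi\le S\|T^\pi\|_\infty .$$

We drop subscripts when they are clear. Vector inequalities hold componentwise, and value vectors vanish at $g$.

We use two standard facts. First, if $U\ge0$ and $c^\pi+P^\pi U\le U$, then iterating gives $V^\pi\le U$. Second, suppose that a proper policy exists and that every improper policy has infinite cost from some state. Then the Bellman optimality equation has a unique finite solution, which is the value of a deterministic proper policy that is optimal from every state (Bertsekas and Tsitsiklis, 1991).

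**Definition 1 (Restricted benchmark; Tarbouriech et al., 2021).** Let $D_s:=\min_\pi T^\pi(s)$. Let $\Pi_\theta$ be the set of deterministic policies with $T^\pi(s)\le\theta D_s$ for all $s$. Set $V^\star_\theta(s):=\min_{\pi\in\Pi_\theta}V^\pi(s)$.

**Problem formulation.** The learner knows $\theta,D,B,\Gamma$ and an accuracy $\varepsilon\le B$. We set $T:=\theta D$. A kernel is *admissible* if $\max_sD_s\le D$ and each state-action pair has at most $\Gamma$ successors. A cost function is *admissible* for that kernel if $\|V^\star_\theta\|_\infty\le B$.

**Definition 2.** A policy $\pi$ is *competitive* if it is proper and $V^\pi\le V^\star_\theta+\varepsilon$. A pair $(\pi,v)$ is *valid* if $\pi$ is competitive and $\|v-V^\pi\|_\infty\le\varepsilon$.

The learner makes at most $n$ adaptive calls to the generative model.

- In the *one-cost* problem, it receives an admissible $c$ beforehand and returns one answer.
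- In the *all-cost* problem, it returns an answer for every $c$. The answers for all admissible $c$ must be correct simultaneously.

The sample complexity is the least $n$ for which some learner succeeds with probability $1-\delta$ on every admissible instance. The notation $\widetilde O$ hides logarithms of the parameters, including $1/\delta$.

**Range of parameters.** The lower bounds assume, for a large absolute constant $C_0$, that

$$\theta\ge2,\quad A\ge2,\quad 5\le\Gamma\le S+1,\quad \delta\le\tfrac18,\quad S\ge C_0,\quad D\ge C_0\log S,\quad C_0\varepsilon\le B\le \tfrac D2.\tag{R}$$

The upper bounds do not need (R).

## 3. A First Example: Fast Competitors Force a Slow Policy

A *terminal of price* $b\le B$ is a state where every action costs $2b/D$, moves to $g$ with probability $2/D$, and otherwise stays. Its value is $b$.

Take three more states $\ell,r,o$, where all costs are zero. Set $H:=\theta D/16$ and $\kappa:=16\varepsilon/B$.

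- At $\ell$ and $r$, action *out* leads to a terminal of price $B/2$, and action *in* leads to $o$.
- At $o$, action *stop* leads to a terminal of price $B$.
- At $o$, action *wait* leaves with probability $1/H$ per step. On leaving, it returns to a uniform element of $\{\ell,r\}$ with probability $1-\kappa$. Otherwise it *leaks* to a random terminal of mean price $\rho\le3B/8$.

**Proposition 1.** *Under (R), the only competitive deterministic policy plays in, in and wait at $\ell,r,o$. At these states its value is $\rho$ and its hitting time is at least $\theta DB/(256\varepsilon)$.*

*Proof.* The policy (in, out, wait) completes at most two waits on average, and it belongs to $\Pi_\theta$ (Lemma 6). From $\ell$ it leaks with probability at least $\kappa$. Hence

$$V^\star_\theta(\ell)\le B/2-\kappa B/8=B/2-2\varepsilon .$$

This rules out *out* at $\ell$ and, by symmetry, at $r$. It then rules out *stop*. The remaining policy can end only by leaking, which takes at least $H/\kappa$ steps on average. It is optimal among all policies, so it is competitive. ∎

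Estimating $\rho$ to accuracy $\varepsilon$ takes order $B^2/\varepsilon^2$ leaks. Observing one leak takes order $\theta DB/\varepsilon$ samples. Their product is the cubic rate.

**On the two-sided criterion.** Tarbouriech et al. (2021) state their objective as $\|V^\pi-V^\star_\theta\|_\infty\le\varepsilon$, while their proof gives the one-sided inequality of Definition 2. The example shows that no deterministic stationary policy can meet the two-sided version in general. The policy of Proposition 1 is not in $\Pi_\theta$. Every other deterministic policy leaks with probability at most $2\kappa$. Therefore $V^\star_\theta(\ell)\ge B/2-16\varepsilon>\rho+\varepsilon$. In particular, even exact knowledge of $V^\star_\theta$ does not directly give the value of a competitive policy.

## 4. Main Result

Both of our algorithms draw the same number of samples at every pair and form the empirical kernel $\widehat p$. They use the cost perturbation of Tarbouriech et al. (2021), in additive form. For planning only, we add an action *quit* that jumps to $g$ at cost $4B$. Set

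$$\nu:=\frac{\varepsilon}{12T},\qquad c_j:=c+j\nu\quad(j=1,2,3),$$

where the shift also applies to *quit*.

In the all-cost problem, the reported value of the output $\widehat\pi$ is $V^{\widehat\pi}_{\widehat p,c}$. In the one-cost problem, it is computed from fresh samples by Lemma 5.

### 4.1 Deterministic Policies

> **Algorithm 1.** Return an optimal deterministic policy of the model $(\widehat p,c_2)$ with *quit* added.

With high probability, this policy never uses *quit*.

**Theorem 1.** *For deterministic policies, the following hold.*

1. *A competitive policy has sample complexity $\widetilde\Theta(N)$ for one cost, and $\widetilde O(\Gamma N)$ for all costs.*
2. *A valid pair for one cost has sample complexity*
$$\widetilde\Theta\left(\frac{\theta DB^2SA}{\varepsilon^2}+\frac{\theta DB^3S}{\varepsilon^3}\right).$$
3. *Valid pairs for all costs have sample complexity*
$$\widetilde\Theta\left(\frac{\theta DB^3\Gamma SA}{\varepsilon^3}\right).$$

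**Proof sketch.** For the lower bound in part 2, we take $\Theta(S)$ copies of the example. For part 3, we replace $o$ by a tree carrying $\Theta(SA)$ waiting actions, each of which leaks to $\Theta(\Gamma)$ terminals. The cost function selects one waiting action and one linear functional of its leak distribution. This use of a tree and of nearly uniform distributions follows the reward-free lower bound of Jin et al. (2020).

For part 1, we use the perturbation as a safety margin. Each step is charged an extra $\nu$, which absorbs the model error at that step apart from a variance term. The length of the output policy therefore never enters the bound. Estimating its value requires control in both directions, and there the length $TB/\varepsilon$ does enter.

### 4.2 Randomized Policies

In the example, tossing a coin at $\ell$ and $r$ gives a fast competitive policy. The next lemma shows what survives of this in a general MDP.

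**Lemma 1 (Merging).** *Let $c\ge0$. For each state $s$, let $\pi_s$ be a policy with $\|T^{\pi_s}\|_\infty\le R$. Then there is one proper randomized policy $\pi$ such that*

$$V^\pi(s)\le V^{\pi_s}(s)\ \text{ for all }s,\qquad \operatorname{tr}G^\pi\le SR .$$

The merged policy may have hitting time of order $SR$. However, the cost of evaluating a policy is controlled by $\operatorname{tr}G^\pi$, and this obeys the same bound as for each $\pi_s$.

> **Algorithm 2.** Work in the model $(\widehat p,c_2)$ with *quit* added.
> 1. For each $s$, choose $\pi_s$ minimizing the value at $s$ among deterministic policies with $\|T^\pi_{\widehat p}\|_\infty\le4T$.
> 2. Merge these policies into $\bar\pi$ by Lemma 1.
> 3. Return $\bar\pi$ conditioned, at each state, on not playing *quit*.

**Theorem 2.** *For randomized policies, the following hold.*

1. *A valid pair for one cost has sample complexity $\Omega(N)$ and $\widetilde O(\Gamma N)$.*
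2. *Valid pairs for all costs have sample complexity*
$$\Omega\big(\Gamma N\min\{S,D,B/\varepsilon\}\big)\quad\text{and}\quad\widetilde O\big(\Gamma N\min\{S,B/\varepsilon\}\big).$$

**Proof sketch.** The upper bounds transfer Lemma 1 from $\widehat p$ to $p$. For the lower bound in part 2, we stretch $\ell$ and $r$ into corridors of length $L$. Each competitor enters through one corridor and leaves through the other. A single stationary policy must use both corridors inward. If it also uses them outward, it performs a random walk and pays for order $L^2$ moves. We set the cost of a move so that this forces a leak with probability at least $1/2$.

## 5. Discussion

For a policy alone and one cost function, (1) can be improved by a factor $\Gamma B/\varepsilon$ without giving up deterministic stationary outputs. For a policy and its value under all costs, no factor of (1) can be removed. The bounds of Chen et al. (2023) are consistent with this, since they do not require the value. Their comparator class with $T=\theta D$ contains $\Pi_\theta$, so our lower bounds also hold against their benchmark.

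For bounded $A$ and $\Gamma$, the two theorems separate deterministic from randomized policies by a factor $B/\varepsilon$ on the same one-cost task. This happens even though every competitor is deterministic. Gan and Mandal (2026) show that constraints imposed from every state make stationary policies suboptimal and hard to compute in a known model. Our separation is statistical, and our output is not required to satisfy the constraint.

Some questions remain open. Theorem 2 leaves a factor $\Gamma$ in part 1, and a gap in part 2 when $D\ll\min\{S,B/\varepsilon\}$. Our algorithms take bounds on $D$, $B$ and $\Gamma$ as input. We do not claim that Algorithm 2 is computationally efficient.

## References

- A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.
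- J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- D. Bertsekas, J. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 1991.
- L. Chen, A. Tirinzoni, M. Pirotta, A. Lazaric. Reaching goals is hard: settling the sample complexity of the stochastic shortest path. ALT, 2023.
- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- J. Gan, D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
- J. Tarbouriech, M. Pirotta, M. Valko, A. Lazaric. Sample complexity bounds for stochastic shortest path with a generative model. ALT, 2021. arXiv:2604.16111.
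- D. Wilson. Generating random spanning trees more quickly than the cover time. STOC, 1996.
- M. Zurek, Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## Appendix A. High-probability Event

Call two kernels $p,q$ *$\xi$-close* if $\sum_y\big(\sqrt{p(y|s,a)}-\sqrt{q(y|s,a)}\big)^2\le\xi$ at every pair.

**Lemma 2.** *With $\widetilde O(\Gamma/\xi)$ samples per pair, $p$ and $\widehat p$ are $\xi$-close with probability $1-\delta$. If $p,q$ are $\xi$-close, then every $U$ with values in $[0,\Delta]$ satisfies, at every pair,*

$$\big|(p-q)(\cdot|s,a)\cdot U\big|\le2\sqrt{\xi\operatorname{Var}_{p(\cdot|s,a)}U}+\xi\Delta.\tag{2}$$

*Proof.* Take $k$ samples at a pair. The method of types gives $\Pr(\mathrm{KL}(\widehat p\,\|\,p)>\xi)\le(k+1)^\Gamma e^{-k\xi}$ (Cover and Thomas, 2006, Thm. 11.2.1). The sum defining closeness is at most this divergence. A union bound gives the first claim.

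For the second, write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Multiply by $U-p\cdot U$, sum over successors, and apply Cauchy–Schwarz to the first term. ∎

## Appendix B. Merging Policies

We prove Lemma 1. Step 1 is the classical conversion of an occupancy measure into a stationary policy (Altman, 1999). The identity ending Step 2 is a directed analogue of Foster's theorem on electrical networks. Step 3 follows the usual argument for the existence of a market equilibrium.

**Step 1: one initial distribution.** Let $\mu$ have full support. Draw $X_1\sim\mu$ and follow $\pi_{X_1}$. Let $X_1,\dots,X_\tau$ be the states visited before $g$. Let $d(x,a)$ be the expected number of plays of $(x,a)$, and let $d(x):=\sum_ad(x,a)>0$. Define

$$\pi_\mu(a|x):=d(x,a)/d(x),\qquad P:=P^{\pi_\mu}.$$

The process $X$ makes on average $d(x)P(x,y)$ transitions from $x$ to $y$. Hence $d=\mu+dP$, which gives $\mu\sum_kP^k\le d<\infty$. So $\pi_\mu$ is proper and $d=\mu G$, where $G:=G^{\pi_\mu}$. In particular,

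$$\sum_s\mu(s)F_s(\mu)=0,\qquad\text{where }F_s(\mu):=V^{\pi_\mu}(s)-V^{\pi_s}(s).\tag{3}$$

**Step 2: the trace.** Put $\phi_z(x):=G(z,x)/d(x)$. We claim that, for all states $x,y,z$,

$$\phi_z(y)-\phi_z(x)\le w(x,y):=\phi_y(y)-\phi_y(x),\qquad w(x,y)\ge0.\tag{4}$$

This is trivial if $x=y$. Otherwise let $f(z):=\phi_z(y)-\phi_z(x)$. Then $(I-P)f=\mathbf 1_y/d(y)-\mathbf 1_x/d(x)$, so $f\le Pf$ away from $y$. Optional stopping for the chain $P$ gives $f(z)\le\Pr_z(\text{hit }y)\,f(y)$.

Also $\mu\cdot f=1-1=0$. If $f(y)$ were negative, we would have $f\le0$ and $\mu\cdot f<0$. So $f(y)\ge0$ and $f\le f(y)$, which is (4).

Set $Y_1:=\phi_{X_1}(X_1)$ and $Y_i:=w(X_{i-1},X_i)$ for $2\le i\le\tau$. Using $\phi_z(X_1)\le Y_1$ and (4), telescoping gives $\phi_{X_t}(X_t)\le\sum_{i\le t}Y_i$. Therefore

$$\operatorname{tr}G=\sum_xd(x)\phi_x(x)=\mathbb E\sum_{t\le\tau}\phi_{X_t}(X_t)\le\mathbb E\sum_{i\le\tau}Y_i\,(\tau-i+1)\le R\;\mathbb E\sum_{i\le\tau}Y_i .$$

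The last step conditions on $X_1,\dots,X_i$, and uses $Y_i\ge0$ and $\|T^{\pi_{X_1}}\|_\infty\le R$. Finally, $d=\mu+dP$ gives

$$\mathbb E\sum_{i\le\tau}Y_i=\sum_y\Big[\mu(y)\phi_y(y)+\sum_xd(x)P(x,y)\big(\phi_y(y)-\phi_y(x)\big)\Big]=\sum_y(G-GP)(y,y)=S.$$

Thus $\operatorname{tr}G^{\pi_\mu}\le SR$ for every $\mu$ of full support.

**Step 3: all initial states.** Fix $\zeta\in(0,1)$. For a distribution $\lambda$, let $\mu_\lambda:=(1-\zeta)\lambda+\zeta\,\mathrm{Unif}$. The functions $F_s(\mu_\lambda)$ are continuous in $\lambda$. By Kakutani's theorem, some $\lambda$ is supported on the maximizers of $s\mapsto F_s(\mu_\lambda)$.

Let $M:=\max_sV^{\pi_s}(s)$, so that $F_s\ge-M$. For this $\lambda$, (3) gives

$$\max_sF_s(\mu_\lambda)\le\zeta M/(1-\zeta).$$

Let $\zeta\to0$. By Step 2, the entries of $G$ are at most $SR$. So both the policies and their matrices $G$ converge along a subsequence. The identity $(I-P)G=I$ passes to the limit. The limit policy is therefore proper and satisfies both claims. ∎

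## Appendix C. Useful Results

**Lemma 3 (One-sided simulation).** *Let $p,q$ be kernels, $c\ge0$, $\lambda>0$ and $\alpha\in(0,1]$. Suppose that $U:=V^\pi_{q,c+\lambda}\le\Delta$, and that (2) holds for this $U$ with $\xi\le\alpha\lambda/(5\Delta)$. Then $V^\pi_{p,c}\le(1+\alpha)U$.*

*Proof.* Let $\eta:=\alpha/(4\Delta)$. The right side of (2) is at most

$$\eta\operatorname{Var}U+\xi/\eta+\xi\Delta\le\eta\operatorname{Var}U+\lambda .$$

Fix $s$, draw $s'$ from $\pi$ and $p$, and let $J:=U(s')-U(s)$. The Bellman equation for $U$ gives $\mathbb EJ\le-c^\pi(s)+\eta\,\mathbb EJ^2$.

Let $f(u):=(1+\alpha)u-2\eta u^2$. On $[0,\Delta]$ we have $1\le f'\le2$ and $0\le f(u)\le(1+\alpha)u$. Hence

$$\mathbb Ef(U(s'))-f(U(s))=f'(U(s))\,\mathbb EJ-2\eta\,\mathbb EJ^2\le-c^\pi(s).$$

It follows that $V^\pi_{p,c}\le f(U)\le(1+\alpha)U$. ∎

**Lemma 4.** *Let $c\ge0$, $\|T^\pi_q\|_\infty\le R$, $\|V^\pi_{q,c}\|_\infty\le b$ with $b>0$, and $\alpha\in(0,1]$. If $p,q$ are $\alpha^2/(10R)$-close, then $V^\pi_{p,c}\le V^\pi_{q,c}+3\alpha b$. In particular, if they are $1/(10R)$-close, then*

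$$\|T^\pi_p\|_\infty\le4R,\qquad\operatorname{tr}G^\pi_p\le4\operatorname{tr}G^\pi_q .$$

*Proof.* Apply Lemma 3 with $\lambda=\alpha b/R$ and $\Delta=2b$. For the last two claims take $\alpha=1$. Use first $c\equiv1$ and $b=R$, and then $c=\mathbf 1_x$ and $b=G^\pi_q(x,x)$ for each $x$. ∎

**Lemma 5 (Evaluation).** *Let $\pi$ be a given proper policy with $\|V^\pi\|_\infty\le2B$. There is a procedure that, with probability $1-\delta$, estimates $V^\pi$ to accuracy $\varepsilon$ at all states and makes $O\big(\operatorname{tr}G^\pi\cdot B^2\varepsilon^{-2}\log(2S/\delta)\big)$ calls.*

*Proof.* Consider any nonnegative state cost whose value under $\pi$ is at most $b$ everywhere. Its total $C=\sum_tc_t$ along a trajectory satisfies $C^j\le j!\sum_{t_1\le\dots\le t_j}c_{t_1}\cdots c_{t_j}$. The Markov property then gives Kac's bound $\mathbb EC^j\le j!\,b^j$. By Bernstein's inequality, for $\alpha\le1$, the mean of $k$ independent copies is within $\alpha b$ of $\mathbb EC$ except with probability $2e^{-k\alpha^2/6}$.

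We use the stack representation of a Markov chain, as in Wilson (1996). Attach to each state an i.i.d. list of transitions under $\pi$. An entry is sampled only when it is first needed. For each initial state $s$, rewind all lists and simulate $k$ successive trajectories from $s$, reading the next entry at each visit. For fixed $s$, these trajectories are independent.

Apply the concentration bound to $c^\pi$ with $\alpha=\varepsilon/(2B)$, and to each $\mathbf 1_x$ with $\alpha=1$ and $b=G^\pi(x,x)$. Take $k=O(B^2\varepsilon^{-2}\log(2S/\delta))$ and a union bound over $S(S+1)$ events. Then all estimates are accurate, and the list at $x$ is never read beyond position $2kG^\pi(x,x)$. ∎

## Appendix D. The Hard Instances

Assume (R). Set $H:=\theta D/16$ and $\beta:=64\varepsilon/B\le1/2$. We use one of two settings, according to the class of the output policy.

- **Deterministic:** $L=1$, $\gamma=0$, $\kappa=16\varepsilon/B$.
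- **Randomized:** $L=\lfloor\min\{S/8,D/24,B/\varepsilon\}\rfloor\ge80$, $\gamma=B/(2L^2)$, $\kappa=20/L$.

In both settings,

$$\kappa\le\tfrac14,\qquad H/\kappa\ge B,\qquad3L\max\{1,\gamma\}\le D/8,\qquad\log_2S\le D/16.\tag{5}$$

**States and transitions.** Let $1\le m\le\min\{(\Gamma-3)/2,S/8\}$ be an integer, and let $K\le S/8$ be a power of two.

1. There are terminals $w_{\rm out}$ of price $B/2$ and $w_{\rm stop}$ of price $B$. There are also $2m$ terminals $w_j^\pm$.
2. There are two corridors with positions $1,\dots,L$. In each, position $0$ means $w_{\rm out}$ and position $L+1$ means a state $o$. Action *in* increases the position and *out* decreases it. A move succeeds with probability $1/\max\{1,\gamma\}$, and otherwise the state is unchanged. Each attempt costs $\min\{1,\gamma\}$, so a move costs $\gamma$ on average.
3. The state $o$ is the root of a complete binary tree with $K$ leaves. Moves to a child are deterministic and free.
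4. Each leaf has a free action *stop*, which leads to $w_{\rm stop}$, and $A-1$ waiting actions.

Let $Z$ be the set of the $K(A-1)$ waiting pairs. Each $z\in Z$ has a hidden vector $\sigma_z\in\{\pm1\}^m$. It stays in place with probability $1-1/H$. It moves to position $L$ of each corridor with probability $(1-\kappa)/(2H)$. It leaks to $w_j^\pm$ with probability

$$\frac\kappa H\cdot\frac{1\pm\beta\sigma_{z,j}}{2m}.$$

This uses at most $S$ states and $2m+3\le\Gamma$ successors per pair. Unused actions duplicate existing ones. Unused states are terminals of price zero.

**Costs.** For $z\in Z$ and $u\in\{\pm1\}^m$, the cost $c^{z,u}$ is $0$ at $z$ and $1$ at all other waiting pairs. It gives $w_j^\pm$ the price $(1\pm u_j)B/4$. A leak from $z$ then has mean price

$$\rho(\sigma_z,u)=\frac B4\Big(1+\frac{\beta\langle\sigma_z,u\rangle}m\Big)\le\frac{3B}8.\tag{6}$$

**Lemma 6.** *These kernels and costs are admissible. The policy that plays in on one corridor, out on the other, steers to $z$, plays $z$, and stops at other leaves belongs to $\Pi_\theta$. At position $1$ of either corridor, every competitive policy has value at most $B/2$. In the deterministic setting this inequality is strict.*

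*Proof.* Every path to $g$ passes through a terminal, so $D_s\ge D/2$. Since $\theta\ge2$, a deterministic policy lies in $\Pi_\theta$ whenever it reaches a terminal within $\theta D/4$ expected steps from every state.

By (5), a policy playing *out* and *stop* everywhere reaches a terminal within $D/2$ expected steps. Its value is at most $\max\{B,B/2+L\gamma\}=B$. This proves admissibility.

From any state, the policy in the statement makes on average at most two tree descents, two waits and $2L+1\le3L$ corridor moves. Its expected time to a terminal is thus at most $2\log_2S+2H+D/8\le\theta D/4$.

From position $1$ of its inward corridor, it leaks with probability at least $\kappa$. Its value there is at most $B/2-\kappa B/8+3L\gamma$. This equals $B/2-2\varepsilon$ in the deterministic setting, and $B/2-B/L\le B/2-\varepsilon$ in the randomized setting. ∎

**Lemma 7 (A leak is unavoidable).** *Let $\pi$ belong to the class of the setting and be competitive for $c^{z,u}$. From $o$, it reaches a terminal through a leak of $z$ with probability at least $1/2$.*

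*Proof.* Fix a corridor. Let $V_i$ be the value of $\pi$ at position $i$. Let $e_i$ be the probability of reaching $w_{\rm out}$ before $o$ from there. We first show that

$$V(o)\le B/2,\qquad V_L\ge V(o)+e_LB/2.\tag{7}$$

In the deterministic setting, Lemma 6 forces *in*. Then $e_L=0$ and $V_L=V(o)$, so (7) holds.

In the randomized setting, let $x_i$ be the probability of *in* at position $i$. Put $d_i:=V_i-V_{i+1}$ and $r_i:=e_i-e_{i+1}$ for $0\le i\le L$. The one-step equations are

$$x_id_i=\gamma+(1-x_i)d_{i-1},\qquad x_ir_i=(1-x_i)r_{i-1}\qquad(1\le i\le L).$$

Lemma 6 gives $d_0\ge0$. By induction, $x_i>0$ and $d_i>0$ for all $i\ge1$. Hence $V(o)\le B/2$.

If some $x_i=1$, then $e_L=0$ and (7) follows. Otherwise all $r_i$ have the same sign and sum to one, so they are positive. Dividing the two recursions and applying Cauchy–Schwarz gives

$$\frac{d_L}{r_L}=\frac{d_0}{r_0}+\sum_{i=1}^L\frac\gamma{x_ir_i}\ge\gamma\sum_{i=1}^L\frac1{r_i}\ge\gamma L^2=\frac B2 .$$

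Since $r_L=e_L$, this proves (7).

Now follow $\pi$ from $o$ until it first enters a terminal or a corridor. Let $a,a',f,k$ be the probabilities that this round ends, respectively, by a leak of $z$, by another leak, by *stop*, or in a corridor. The two corridors are equally likely. Let $\bar e$ be the average of their two values of $e_L$.

Each play of a waiting pair leaks with probability $\kappa/H$. So the waiting pairs other than $z$ contribute an expected cost $a'H/\kappa\ge a'B$ to the round. By (7),

$$V(o)\ge(a'+f)B+k\big(V(o)+\bar eB/2\big).$$

On the other hand, $(1-k)V(o)\le(a+a'+f)B/2$. Together these give $a\ge a'+f+k\bar e$. The probability in the statement equals $a/(a+a'+f+k\bar e)$, which is at least $1/2$. ∎

**Lemma 8.** *Draw all signs independently and uniformly, and fix $z$. Suppose that, with probability at least $7/8$, a learner returns valid pairs in the class of the setting for all costs $c^{z,u}$. Then its number $n_z$ of calls to $z$ satisfies*

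$$\mathbb En_z\ge\frac{mH}{8\kappa\beta^2}.$$

*If $m=1$, a valid pair for the single cost with $u=1$ suffices for this conclusion.*

*Proof.* Consider two kernels that differ only at $z$, with signs $\sigma_z$ and $\sigma_z'$. A policy leaks through $z$ with the same probability in both. Its two values at $o$ differ by that probability times $\rho(\sigma_z,u)-\rho(\sigma'_z,u)$. If one pair $(\pi,v)$ is valid for $c^{z,u}$ in both kernels, Lemma 7 therefore gives

$$|\rho(\sigma_z,u)-\rho(\sigma'_z,u)|\le4\varepsilon.\tag{8}$$

Let $Y$ be the learner's transcript, including its internal randomness. Give a decoder $Y$ and the other signs $\sigma_{-z}$. It outputs any $\sigma'_z$ under which the learner's answers for these costs are valid, or an arbitrary vector if there is none.

When the learner succeeds, such a vector exists and (8) holds. Take $u=\sigma_z$. By (6), the vectors $\sigma'_z$ and $\sigma_z$ differ in at most $8\varepsilon m/(B\beta)=m/8$ coordinates. If $m=1$, the choice $u=1$ already forces $\sigma'_z=\sigma_z$, because $B\beta/2>4\varepsilon$.

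The average error probability per coordinate is thus at most $1/4$. Fano's inequality for each coordinate, with concavity of entropy, gives

$$I(\sigma_z;Y\mid\sigma_{-z})\ge m\big(\log2-\tfrac14\log4-\tfrac34\log\tfrac43\big)\ge m/8 .$$

This mutual information is at most the expected divergence between the law of $Y$ and its law when $\sigma_z$ is replaced by $0$. Only calls to $z$ contribute to that divergence. By $\mathrm{KL}\le\chi^2$, each contributes at most $\kappa\beta^2/H$. The chain rule gives $m/8\le\mathbb En_z\cdot\kappa\beta^2/H$. ∎

## Appendix E. Proof of Theorem 1

### Lower bounds

**Part 1.** This is the standard bandit argument, used in a similar way by Chen et al. (2023). We give it for randomized outputs.

Take three terminals of prices $0$, $B$ and $B/2-3\varepsilon$. Every other state has a free action *stop* leading to the third terminal. Its remaining $A-1$ actions are free, stay in place with probability $1-1/H$, and otherwise move to one of the first two terminals uniformly. All deterministic policies lie in $\Pi_\theta$.

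For each such waiting pair $z=(s,a)$, form an alternative kernel in which the mean exit price of $z$ is $B/2-6\varepsilon$. All these instances are admissible.

The probability that a given policy leaves $s$ by *stop* is the same in both kernels. Competitiveness requires it to be at least $2/3$ in the original and at most $1/3$ in the alternative. A call to $z$ has divergence $O(\varepsilon^2/(HB^2))$. So the learner makes $\Omega(HB^2/\varepsilon^2)$ expected calls to $z$ in the original kernel. Summing over $z$ gives $\Omega(N)$.

**Part 2.** Use the deterministic setting with $K=m=1$, which has seven states before padding. Take $\lfloor S/7\rfloor$ disjoint copies with independent signs. In each copy, fix one waiting pair $z$ and the cost $c^{z,1}$. This defines a single cost function.

Lemmas 6–8 apply to each copy, with the competitors playing *out* and *stop* in the other copies. Summing over copies gives

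$$n\ge\lfloor S/7\rfloor\frac H{8\kappa\beta^2}=\Omega\big(\theta DB^3S/\varepsilon^3\big).$$

The term $N$ comes from part 1.

**Part 3.** Use the deterministic setting with the largest allowed $K$ and $m$. Then $|Z|=\Omega(SA)$ and $m=\Omega(\Gamma)$. Summing Lemma 8 over $Z$ gives

$$n\ge\frac{|Z|\,mH}{8\kappa\beta^2}=\Omega(\Gamma N/\kappa).\tag{9}$$

Since $\kappa=16\varepsilon/B$, this is the claim.

### Upper bounds

Set

$$\alpha:=\frac\varepsilon{10B},\qquad\Delta:=5B,\qquad\xi_0:=\frac{\alpha\nu}{5\Delta}=\frac{\varepsilon^2}{3000\,TB^2},\qquad W:=V^\star_\theta+\frac\varepsilon4 .$$

Then $(1+\alpha)^2W\le V^\star_\theta+\varepsilon\le2B$.

**Competitiveness for all costs.** Suppose that $p,\widehat p$ are $\xi_0$-close, and fix an admissible $c$. Let $U$ be the optimal value of $(p,c_3)$. Every policy in $\Pi_\theta$ has hitting time at most $T$, so $U\le V^\star_\theta+3\nu T=W$.

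Apply Lemma 3 with $\lambda=\nu$ twice. First transfer the policy attaining $U$ from $p$ to $\widehat p$, and use the optimality of $\widehat\pi$. Then transfer $\widehat\pi$ from $\widehat p$ to $p$. This gives

$$\widehat V:=V^{\widehat\pi}_{\widehat p,c_2}\le(1+\alpha)W,\qquad V^{\widehat\pi}_{p,c_1}\le(1+\alpha)^2W.\tag{10}$$

Since $\widehat V\le2B$, the policy $\widehat\pi$ never quits. By (10) it is competitive. In both kernels its value is at most $2B$, and its hitting time is at most

$$R_1:=2B/\nu=24TB/\varepsilon .$$

By Lemma 2, this takes $\widetilde O(\Gamma N)$ samples.

**Competitiveness for one cost.** The argument above needs (2) for two vectors only: for $U$ with the empirical variance, and for $\widehat V$ with the true variance. Zurek and Chen (2026) use the same pair of inequalities in discounted MDPs. Take $k$ samples per pair and let $\Lambda:=\log(10SA(k+1)/\delta)$.

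The vector $U$ does not depend on the samples. The empirical Bernstein inequality (Audibert et al., 2009, Thm. 1) bounds its deviation at a pair by $\sqrt{2\Lambda\operatorname{Var}_{\widehat p}U/k}+3\Lambda\Delta/k$, except with probability $3e^{-\Lambda}$.

For $\widehat V$ we use the absorbing-state method of Agarwal et al. (2020). Let $\widehat V_{s,t}$ be the optimal value of the planning model after every action at $s$ is replaced by a jump to $g$ of cost $t\in[0,\Delta]$. This vector has three properties.

- It lies in $[0,\Delta]$ because of *quit*, and it is independent of the samples at $s$.
- It is $1$-Lipschitz in $t$, because that cost is paid at most once.
- It equals $\widehat V$ at $t=\widehat V(s)$, by uniqueness of the Bellman solution.

Apply Bernstein's inequality at every pair $(s,a)$ to the vectors $\widehat V_{s,t}$ with $t\in\{0,\Delta/k,\dots,\Delta\}$. Each deviation is at most $\sqrt{2\Lambda\operatorname{Var}_p\widehat V_{s,t}/k}+\Lambda\Delta/k$, except with probability $2e^{-\Lambda}$. Rounding $\widehat V(s)$ to the grid changes the deviation by at most $2\Delta/k$ and the standard deviation by at most $\Delta/k$.

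With probability $1-\delta$, both required cases of (2) thus hold with $\xi=5\Lambda/k$. So $k=\widetilde O(1/\xi_0)$ suffices for (10), for a total of $\widetilde O(N)$ samples.

**Values.** For one cost, apply Lemma 5 with $\operatorname{tr}G^{\widehat\pi}\le SR_1$, and abort if its sample bound is exceeded. This adds $\widetilde O(TB^3S/\varepsilon^3)$ calls.

For all costs, apply Lemma 4 in both directions with $b=2B$, $R=R_1$ and accuracy parameter $\varepsilon/(6B)$. It shows that the empirical value is $\varepsilon$-accurate for every admissible $c$ once the kernels are also $\varepsilon^2/(360B^2R_1)$-close. By Lemma 2, this takes

$$\widetilde O\big(\Gamma SA\,R_1B^2/\varepsilon^2\big)\tag{11}$$

samples, which is the bound of part 3. ∎

## Appendix F. Proof of Theorem 2

**Lower bounds.** The bound $\Omega(N)$ was proved in Appendix E for randomized outputs. For all costs, use (9) in the randomized setting, where $1/\kappa=L/20=\Omega(\min\{S,D,B/\varepsilon\})$.

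**Upper bounds.** Keep the notation of Appendix E. Suppose that $p,\widehat p$ are $\xi_0$-close, and fix an admissible $c$. Note that $\xi_0\le1/(10R_1)\le1/(10T)$.

*Step 1: the competitors transfer to $\widehat p$.* Fix $s$ and let $\pi\in\Pi_\theta$ attain $V^\star_\theta(s)$. Its value at other states may be far above $B$, so we truncate it. Let $\pi'$ quit wherever $V^\pi_{p,c_3}>4B+3\nu$, and follow $\pi$ elsewhere.

The vector $U':=\min\{V^\pi_{p,c_3},\,4B+3\nu\}$ satisfies $c_3^{\pi'}+P^{\pi'}U'\le U'$. Hence $V^{\pi'}_{p,c_3}\le\Delta$ everywhere, and $V^{\pi'}_{p,c_3}(s)\le W(s)$. Also $\|T^{\pi'}_p\|_\infty\le T$. Lemmas 3 and 4 give

$$V^{\pi'}_{\widehat p,c_2}(s)\le(1+\alpha)W(s),\qquad\|T^{\pi'}_{\widehat p}\|_\infty\le4T .$$

So $\pi'$ is a candidate in the first line of Algorithm 2. By Lemma 1,

$$\bar V:=V^{\bar\pi}_{\widehat p,c_2}\le(1+\alpha)W\le2B,\qquad\operatorname{tr}G^{\bar\pi}_{\widehat p}\le4ST .$$

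*Step 2: removing quit.* Quitting costs at least $4B$. So from any state, $\bar\pi$ ends by quitting with probability at most $1/2$ in $\widehat p$. In particular, the conditioned policy $\widehat\pi$ is well defined.

At each state $x$, the value $\bar V(x)$ is an average of the cost of quitting and of $(c_2^{\widehat\pi}+\widehat P^{\widehat\pi}\bar V)(x)$. The former exceeds $\bar V(x)$, so the latter is at most $\bar V(x)$. Hence $V^{\widehat\pi}_{\widehat p,c_2}\le\bar V$.

A trajectory of $\widehat\pi$ is obtained by running $\bar\pi$ and restarting it in place whenever it tries to quit. The expected number of runs is at most two. Each run visits $x$ at most $G^{\bar\pi}_{\widehat p}(x,x)$ times on average. Therefore $\operatorname{tr}G^{\widehat\pi}_{\widehat p}\le8ST$.

*Step 3: back to $p$.* Lemma 3 now gives (10) for $\widehat\pi$. So $\widehat\pi$ is competitive, and its hitting time is at most $R_1$ in both kernels. Lemma 4 then gives $\operatorname{tr}G^{\widehat\pi}_p\le32ST$. So far we have used $\widetilde O(\Gamma N)$ samples.

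*Step 4: values.* For one cost, Lemma 5 adds $\widetilde O(STB^2/\varepsilon^2)$ calls. This proves part 1.

For all costs, the hitting time of $\widehat\pi$ in both kernels is at most $R_2:=\min\{R_1,32ST\}$. The argument for (11), with $R_2$ in place of $R_1$, gives $\widetilde O(\Gamma N\min\{S,B/\varepsilon\})$. This proves part 2. ∎
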